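# Limits of Finite-Section Methods for Convex Feasibility Problems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the computation of a common fixed point of nonexpansive mappings $T_i$ from their sections $P_nT_iP_n$. The space is infinite-dimensional, uniformly convex and uniformly smooth, and the $P_n$ are nested finite-rank projections of norm one that converge strongly to the identity. Buong and Tuyen treat this problem by a regularized inertial proximal algorithm, assuming that all solutions satisfy $\|y-P_ny\|=o(\alpha_n)$, where $\alpha_n$ is the regularization parameter. We show that no method based on the sections can do without a hypothesis of this form. If the solutions are known to lie in a convex Borel set $K$, then some such method always converges to a solution, even weakly, if and only if $K$ lies in a $\sigma$-compact set. In that case their algorithm converges strongly for a suitable $\{\alpha_n\}$. For the algorithm itself, with slowly varying $\alpha_n$ and an inertial term of size $o(\alpha_n)$, we find the sharp relation between $\alpha_n$ and the approximation error in Hilbert spaces, in $l_p$ and $L_p$ with standard projections, and over the class of all the spaces considered.

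**Mathematics Subject Classification:** 47H09, 47J25, 65J20, 54H05

**Keywords:** Nonexpansive mapping, finite sections, regularization, inertial proximal point algorithm, modulus of smoothness, $\sigma$-compact set

## 1. Introduction

Throughout, $E$ is a real infinite-dimensional Banach space which is uniformly convex and uniformly smooth, with moduli $\delta_E$ and $\rho_E$. We denote its normalized duality mapping by $j$ and put $j_0(x)=j(x)/\|x\|$. The mapping $j_0$ is the derivative of the norm and is uniformly continuous on every set $\{\|x\|\ge r\}$, $r>0$. The fixed point set $F(T)$ of a nonexpansive mapping $T:E\to E$ is closed and convex.

We fix linear projections $P_n$ onto finite-dimensional subspaces $E_n$ such that
$$\|P_n\|=1,\qquad E_n\subset E_{n+1},\qquad P_nx\to x\quad\forall x\in E,$$
and write $\gamma_n(y)=\|y-P_ny\|$. By smoothness, $P_n^*j(x)=j(x)$ for $x\in E_n$. If $m\ge n$ and $z=P_nx-P_nP_mx$, this gives $\langle z,j(z)\rangle=0$. Hence
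$$P_nP_m=P_n,\qquad \|P_ny\|\le\|P_my\|,\qquad \gamma_m(y)\le2\gamma_n(y)\qquad(m\ge n).\tag{1.1}$$

**Definition 1.1.** Fix $N\ge1$. A *problem* is a family $\mathbf T=(T_1,\dots,T_N)$ of nonexpansive mappings of $E$ with $C:=\bigcap_iF(T_i)\neq\emptyset$. Its *$n$-th sections* are the mappings $T_i^n=P_nT_i|_{E_n}$. A single mapping $T$ is identified with the problem $(T,\dots,T)$.

**Definition 1.2.** A *finite-section method* assigns to each problem a sequence $M_k(\mathbf T)\in E$ with the following property. For all $\mathbf T$ and $k$ there is an $n$ such that $M_k(\mathbf T')=M_k(\mathbf T)$ whenever $\mathbf T'$ has the same $n$-th sections as $\mathbf T$.

This is modelled on the general algorithms of [4]. A method may be nonlinear and discontinuous, may use a section at all points of $E_n$, and may choose dimensions and parameters a posteriori.

**Definition 1.3.** A positive sequence $\{\alpha_n\}$ is *regular* if $\alpha_n\searrow0$ and $1/\alpha_{n+1}-1/\alpha_n\to0$.

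For a regular sequence $n\alpha_n\to\infty$, so $\sum\alpha_n=\infty$.

**Definition 1.4.** The *modulus of the approximation scheme* is
$$\omega(t)=\sup\{\|x+h\|-1:\ n\ge1,\ x\in E_n,\ \|x\|=1,\ P_nh=0,\ \|h\|\le t\}.$$

The function $\omega$ is convex and $\omega(0)=0$. Since $\|x-h\|\ge1$ in this definition, $\omega(t)\le2\rho_E(t)=o(t)$.

**Definition 1.5.** A subset of $E$ is *analytic* if it is empty or a continuous image of a complete separable metric space.

Every Borel subset of $E$ is analytic.

We seek a point of $C$. Put $A_i=I-T_i$ and $A_i^n=I-T_i^n$. Buong [6] studied the regularized Galerkin equation $\sum_iA_i^n(z)+\alpha_nz=0$; see [1] for the general theory of such regularization. Buong and Tuyen [7] combined it with the inertial proximal method of Alvarez and Attouch [2] and obtained the algorithm
$$c_n\Big(\sum_{i=1}^NA_i^n(v_{n+1})+\alpha_nv_{n+1}\Big)+v_{n+1}-v_n=\theta_n(v_n-v_{n-1}),\qquad v_0,v_1\in E_1.\tag{1.2}$$
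The contraction principle determines $v_{n+1}\in E_n$ uniquely. We always assume that
$$0<\inf c_n\le\sup c_n<\infty,\qquad \theta_n\ge0,\qquad\theta_n\|v_n-v_{n-1}\|=o(\alpha_n).\tag{1.3}$$
The last condition follows from the summability condition of [7, Theorem 2.2] and can be enforced while the algorithm runs. In our terms, the finite-dimensional result of [7] is the following.

**Theorem 1.1** [7, Theorem 2.3]. *If $\{\alpha_n\}$ is regular, the $T_i$ have Lipschitz continuous Fréchet derivatives, and*
$$\gamma_n(y)=o(\alpha_n)\qquad\forall y\in C,\tag{1.4}$$
*then $\{v_n\}$ converges to a point of $C$.*

We have made the restrictions on $\|P_n\|$ and $\theta_n$ explicit, because the proof in [7] uses the accretivity of $A_i^n$ and omits the inertial term.

Condition (1.4) concerns the unknown solutions, and it is not needed when the $T_i$ can be evaluated in $E$ itself [7, Theorem 2.2]. One may therefore ask how far it can be weakened, and whether a better finite-dimensional method could avoid it.

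The closest results known to us concern Hilbert spaces. For a linear $k$-contraction, Tsitsiklis and Van Roy [16] bounded the Galerkin error by $(1-k^2)^{-1/2}$ times the approximation error. This already points to the condition $\gamma_n^2=o(\alpha_n)$ in Hilbert spaces. Mou, Pananjady and Wainwright [12] proved that this factor is optimal in a statistical model. Seidman [15] showed that unregularized projection methods can diverge; see also [9]. Ben-Artzi, Hansen, Nevanlinna and Seidel [4] proved that general infinite linear systems cannot be solved from their matrix entries in one limit. Neumann [13] studied the computability of fixed points of nonexpansive mappings in a different model, where values of the mapping are available to any accuracy. None of these results determines which a priori information makes the sections sufficient.

Our main result, Theorem 2.8, determines this information for every $E$ and $\{P_n\}$ as above. A convex analytic class of solutions can be treated by some finite-section method exactly when it satisfies (1.4) for some regular $\{\alpha_n\}$. Thus, on such classes, no method converges where (1.2) cannot be made to converge. As in [4], the counterexample is built by changing the part of the problem that the method has not yet seen. The difficulty is to make these changes nonexpansive for an arbitrary norm while keeping the solutions in the prescribed class.

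Before this we find the exact range of (1.2) itself. Theorem 2.2 weakens (1.4) and removes differentiability and regularity from Theorem 1.1. Theorem 2.4 shows that, for regular $\{\alpha_n\}$, the new condition is sharp in the classical spaces and over the class of all spaces.

## 2. Main results

We begin with known facts. Put $T=N^{-1}\sum_iT_i$. Then $F(T)=C$ by [5]. By Reich's theorem [14], the solutions $x_\alpha$ of $\sum_iA_i(x)+\alpha x=0$ converge strongly, as $\alpha\to0^+$, to a point $x_*\in C$.

**Lemma 2.1.** *If $\{z_k\}$ is bounded and $z_k-Tz_k\to0$, then $\liminf_k\langle x_*,j(z_k-x_*)\rangle\ge0$.*

*Proof.* The accretivity of $I-T$ gives
$$\alpha\langle x_\alpha,j(z_k-x_\alpha)\rangle\ge-N\|z_k-Tz_k\|\,\|z_k-x_\alpha\|.$$
Let $k\to\infty$ and then $\alpha\to0$, using the uniform continuity of $j$ on bounded sets. ∎

In the next proof we avoid conditions on the variation of $\alpha_n$ by examining only the steps at which the error fails to decrease. This idea goes back to Maingé [11]; see also [3].

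**Theorem 2.2.** *Assume (1.3), $0<\alpha_n\to0$, $\sum\alpha_n=\infty$, and*
$$\omega(\lambda\gamma_n(x_*))=o(\alpha_n)\qquad\forall\lambda>0.\tag{2.1}$$
*Then $v_n\to x_*$. In particular, $\gamma_n(x_*)=O(\alpha_n)$ is enough.*

*Proof.* Write $y=x_*$, $r_n=\|v_n-y\|$, $w_n=v_{n+1}-P_ny$ and $k_n=Nc_n$. By (1.2) and (1.3),
$$(1+k_n+c_n\alpha_n)w_n=P_n(v_n-y)+k_nP_n(Tv_{n+1}-y)-c_n\alpha_nP_ny+o(\alpha_n).\tag{2.2}$$
Fix $\eta>0$. It suffices to prove that, for all large $n$,
$$r_{n+1}\le\max\{\eta,\ r_n-c_n\alpha_n\eta/2\},\tag{2.3}$$
because $\sum\alpha_n=\infty$ then gives $\limsup r_n\le\eta$.

Suppose that (2.3) fails for infinitely many $n$, and consider only these indices. For large $n$ we have $\|w_n\|\ge\eta/2$. The function $t\mapsto t\,\omega(\gamma/t)$ is nonincreasing, so
$$\|w_n\|\le r_{n+1}\le\|w_n\|+\frac\eta2\,\omega\Big(\frac{2\gamma_n(y)}\eta\Big)=\|w_n\|+o(\alpha_n).$$
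Apply $f_n=j_0(w_n)=P_n^*f_n$ to (2.2), and use $r_n<r_{n+1}+c_n\alpha_n\eta/2$. We obtain
$$k_nD_n+c_n\alpha_n\big(r_{n+1}-\eta/2+\langle y,f_n\rangle\big)\le o(\alpha_n),\tag{2.4}$$
where $D_n=r_{n+1}-\langle Tv_{n+1}-y,f_n\rangle\ge0$. Hence $r_{n+1}$ is bounded and $D_n\to0$.

The vectors $(v_{n+1}-y)/r_{n+1}$ and $(Tv_{n+1}-y)/r_{n+1}$ lie in the unit ball, and the values of $f_n$ on both tend to $1$. Uniform convexity gives $v_{n+1}-Tv_{n+1}\to0$. Since $w_n-(v_{n+1}-y)\to0$, Lemma 2.1 yields $\liminf\langle y,f_n\rangle\ge0$. The bracket in (2.4) therefore has lower limit at least $\eta/2$, a contradiction. ∎

The examples for (1.2) will be projections onto lines.

**Lemma 2.3.** *Let $\{\alpha_n\}$ be regular. Let $\|u\|=1$, $f=j(u)$, $a\in\bigcup_nE_n$ and $\mu=\langle a,f\rangle\ne0$. Consider (1.2) for the nonexpansive affine mapping*
$$Tx=a+\langle x-a,f\rangle u,\qquad F(T)=a+\mathbb Ru.$$

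*(i) If $\limsup_n(1-\|P_nu\|)/\alpha_n>0$, then $\langle v_n,f\rangle$ does not tend to $0$.*

*(ii) If also $\liminf_n\gamma_n(u)/\alpha_n=0$, then $\{v_n\}$ does not converge weakly.*

*Proof.* Put $\xi_n=\langle v_n,f\rangle$ and $\kappa_n=1-\langle P_nu,f\rangle$, so that $1-\|P_nu\|\le\kappa_n\le\gamma_n(u)$. Applying $f$ to (1.2), we get for large $k$
$$\xi_{k+1}-\xi_k=Nc_k\kappa_k(\mu-\xi_{k+1})-c_k\alpha_k\xi_{k+1}+o(\alpha_k).\tag{2.5}$$
Let $q_n=\lfloor1/\alpha_n\rfloor$. By regularity, $q_n=o(n)$, and $\alpha_k/\alpha_n\to1$ uniformly for $|k-n|\le q_n$.

(i) Suppose that $\xi_n\to0$. Summing (2.5) over $n-q_n<k\le n$ shows that the sum of the $\kappa_k$ over this range tends to $0$. By (1.1), this sum is at least $q_n(1-\|P_nu\|)$, which contradicts the hypothesis.

(ii) Suppose that $\xi_n\to\xi$. Take $n$ along a subsequence with $\gamma_n(u)/\alpha_n\to0$, and sum (2.5) over $n\le k<n+q_n$. Here $\sum\kappa_k\le2q_n\gamma_n(u)\to0$ and $\sum\alpha_k\to1$. Hence $\xi=0$, contrary to (i). ∎

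Fix a regular $\{\alpha_n\}$. We call a positive nonincreasing sequence $\{\varepsilon_n\}$ *sufficient* for $(E,\{P_n\})$ if (1.2) converges strongly to a solution for every problem with $\gamma_n(y)=O(\varepsilon_n)$ for all $y\in C$.

**Theorem 2.4.** *Let $\{\alpha_n\}$ be regular, and let $\{\varepsilon_n\}$ be positive and nonincreasing.*

*(i) In each of the following cases, where $1<p<\infty$, the sequence $\{\varepsilon_n\}$ is sufficient if and only if $\varepsilon_n^s=o(\alpha_n)$:*

- *$E$ is a Hilbert space, $E_n\ne E_{n+1}$ for all $n$, and $s=2$;*
- *$E=l_p$, $P_n$ keeps the first $n$ coordinates, and $s=p$;*
- *$E=L_p[0,1]$, $P_n$ averages over the dyadic intervals of length $2^{-n}$, and $s=\min\{p,2\}$.*

*(ii) The sequence $\{\varepsilon_n\}$ is sufficient for all $(E,\{P_n\})$ if and only if $\varepsilon_n=O(\alpha_n)$.*

*When the stated condition fails, there is a counterexample with an affine mapping for which no sequence satisfying (1.2) and (1.3) converges weakly.*

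*Proof.* In (i) we have $\omega(t)=O(t^s)$. This is immediate in the first two cases and follows in the third from the known order of $\rho_{L_p}$ [10, Section 1.e]. Thus Theorem 2.2 gives both "if" parts.

For the converses we shall construct indices $n_1<n_2<\cdots$, numbers $t_k>0$, and a vector $w=a+\sum_kh_k$ with $a\in E_1$, $\|a\|\ge1$, such that
$$t_1\le\tfrac18,\qquad t_{k+1}\le\min\{t_k/2,\ \alpha_{n_k+1}/k\},\qquad t_k=O(\varepsilon_{n_k}),\tag{2.6}$$
$$h_k\in E_{n_k+1}\cap\ker P_{n_k},\qquad\|h_k\|\le3t_k,\qquad\inf_k\frac{\|w\|-\|P_{n_k}w\|}{\alpha_{n_k}}>0.\tag{2.7}$$
Then $\gamma_n(w)\le6t_k$ for $n_{k-1}<n\le n_k$. Hence $\gamma_n(w)=O(\varepsilon_n)$ and $\gamma_{n_k+1}(w)=o(\alpha_{n_k+1})$. Also $\|w-a\|\le3/4<\|w\|$, so $\langle a,j(w)\rangle>0$. Lemma 2.3 with $u=w/\|w\|$ then gives the counterexample.

(i) Suppose that $\varepsilon_n^s/\alpha_n$ is bounded away from zero on an infinite set. Choose the $n_k$ successively in this set, so large that $t_k=\alpha_{n_k}^{1/s}$ satisfies (2.6). Take $\|a\|=1$. Given $x=a+h_1+\dots+h_{k-1}$, we choose $h_k\in E_{n_k+1}\cap\ker P_{n_k}$ with
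$$\|h_k\|=t_k,\qquad\|x+h_k\|^s\ge\|x\|^s+t_k^s/2.\tag{2.8}$$
In a Hilbert space or in $l_p$, any vector of norm $t_k$ in this subspace will do.

In $L_p$, let $r$ equal $1$ on the left half and $-1$ on the right half of each dyadic interval of length $2^{-n_k}$. If $p\ge2$, take $h_k=trx$ with $t=t_k/\|x\|$. Then
$$\|x+h_k\|^p=\tfrac12\big((1+t)^p+(1-t)^p\big)\|x\|^p\ge(1+t^2)^{p/2}\|x\|^p.$$
If $p<2$, take $h_k=t_k2^{n_k/p}\,r\,\mathbf 1_J$, where $J$ is one of these intervals. Since $2^n\alpha_n\to\infty$, we can choose $n_k$ so large that $|h_k|\ge10\|x\|_\infty$ on $J$. Then
$$\|x+h_k\|^p-\|x\|^p\ge(0.9^p-0.1^p)t_k^p\ge t_k^p/2.$$

All partial sums of $w$ have norms in $[1,2]$. So (1.1) and (2.8) give
$$\|w\|-\|P_{n_k}w\|\ge\|x+h_k\|-\|x\|\ge\alpha_{n_k}/(s2^s),$$
which proves (2.7).

(ii) Suppose that $\varepsilon_n/\alpha_n$ is unbounded. Choose the $n_k$ so that $t_k=2^k\alpha_{n_k}\le\varepsilon_{n_k}$ and (2.6) holds. On $l_2$, with its usual norm $|\cdot|$ and basis $\{e_n\}$, define
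$$\|x\|=|x|+\sum_{k\ge1}2^{-k}\big(t_k^2|x|^2+x_{n_k+1}^2\big)^{1/2}.$$
Then $|x|\le\|x\|\le3|x|$, and the coordinate projections have norm one.

This norm is uniformly convex, because asymptotic equality in its triangle inequality forces asymptotic equality for $|\cdot|$. It is uniformly smooth, because each summand is an equivalent Hilbert norm and the terms after the $k$-th contribute at most $2^{1-k}t$ to $\rho_E(t)$.

Take $a=e_1$ and $h_k=t_ke_{n_k+1}$. Since $|w|\le2$, the $k$-th summand alone gives
$$\|w\|-\|P_{n_k}w\|\ge2^{-k}t_k\big((|w|^2+1)^{1/2}-|w|\big)\ge\alpha_{n_k}/5.$$
Thus (2.7) holds. ∎

We now turn to arbitrary methods. For $G:E\to E$, let $\operatorname{Lip}(G;x)$ be the infimum of the Lipschitz constants of $G$ on neighbourhoods of $x$. If $\operatorname{Lip}(G;x)\le1$ for all $x$, then $G$ is nonexpansive.

For $a\ne b$ define
$$R_{a,b}(x)=a+\varphi(x)\frac{b-a}{\|b-a\|},\qquad\varphi(x)=\frac{\|x-a\|-\|x-b\|+\|b-a\|}2.$$
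The function $\varphi$ is $1$-Lipschitz, takes values in $[0,\|b-a\|]$, and equals $\|x-a\|$ on $[a,b]$. So $R_{a,b}$ is a nonexpansive retraction onto $[a,b]$. Moreover $R_{a,b}=R_{b,a}$, and $R_{a,b'}\to R_{a,b}$ uniformly on $E$ as $b'\to b$.

Away from the segment this retraction is locally a strict contraction, which leaves room to perturb it.

**Lemma 2.5.** *If $\operatorname{dist}(x,[a,b])\ge r>0$ and $\|x-a\|\le D$, then*
$$\operatorname{Lip}(R_{a,b};x)\le1-\delta_E\big(r/(2D)\big).$$

*Proof.* Write $x-a=\lambda p$ and $b-x=\mu q$ with $\|p\|=\|q\|=1$ and $\lambda,\mu>0$. Then
$$\operatorname{Lip}(R_{a,b};x)=\|\varphi'(x)\|=\tfrac12\|j(p)+j(q)\|.$$
The identity
$$x-\frac{\mu a+\lambda b}{\lambda+\mu}=\frac{\lambda\mu}{\lambda+\mu}(p-q)$$
shows that $\|p-q\|\ge r/D$. Any unit vector $z$ is therefore at distance at least $r/(2D)$ from $p$ or from $q$, say from $p$. Then
$$\langle z,j(p)+j(q)\rangle\le\langle z,j(p)\rangle+1\le\|z+p\|\le2-2\delta_E\big(r/(2D)\big).\qquad∎$$

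Let $Z\subset E$ be a nonempty closed set that is *nowhere locally compact*, that is, no nonempty relatively open subset of $Z$ has compact closure. Each $Z\cap E_n$ is closed and nowhere dense in $Z$. By Baire's theorem, $Z_0=Z\setminus\bigcup_nE_n$ is dense in $Z$. Consequently every neighbourhood of a point of $Z$ contains a sequence from $Z_0$ with no norm convergent subsequence.

We call $(U,a,b,n)$ *admissible* if

- $a,b\in Z_0$, $a\ne b$, and $[a,b]\cap E_n=\emptyset$;
- $U:E\to E$ is nonexpansive and equals $R_{a,b}$ on a neighbourhood of $[a,b]$.

This notion is symmetric in $a$ and $b$. Since $F(U)$ is convex, admissibility implies $F(U)=[a,b]$.

The next lemma replaces $U$ by a mapping whose only fixed point is $a$. However many sections of that mapping are then inspected, a whole segment of fixed points can be restored without changing them.

**Lemma 2.6.** *Let $(U,a,b,n)$ be admissible and $\beta>0$. There is a nonexpansive mapping $S$ with $F(S)=\{a\}$ and $S=U$ on $E_n$ which has the following property. For every $n'\ge n$ there is an admissible $(U',a,b',n')$ such that*

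*(i) $U'$ and $S$ have the same $n'$-th section;*

*(ii) $\|b'-b\|\le\beta$, and $U'x=Ux$ whenever $\operatorname{dist}(x,[a,b])\ge\beta$.*

*Proof.* **Step 1: moving the endpoint.** Put $R=R_{a,b}$ and $d(x)=\operatorname{dist}(x,[a,b])$. Choose $0<r<\beta/4$ such that $U=R$ on $\{d<4r\}$ and $d\ge4r$ on $E_n$. Let
$$D=\|b-a\|+4r,\qquad\sigma=\delta_E\big(r/(4D)\big),\qquad\chi=\min\{1,\max\{0,2-d/r\}\}.$$
Choose a sequence $b_m\in Z_0$ with no norm convergent subsequence, so close to $b$ that $R_m=R_{a,b_m}$ satisfies
$$\|b_m-b\|\le\tfrac12\min\{r,\|b-a\|\},\qquad\sup_x\|R_mx-Rx\|\le\sigma r/2.$$
Define
$$G_m=U+\chi\,(R_m-R).$$
This mapping equals $R_m$ on $\{d<r\}$, equals $U$ on $\{d>2r\}$, and equals $\chi R_m+(1-\chi)R$ on $\{d<4r\}$.

If $r\le d(x)<4r$, then $x$ is at distance at least $r/2$ from both $[a,b]$ and $[a,b_m]$. Since $\chi$ is $(1/r)$-Lipschitz, Lemma 2.5 gives
$$\operatorname{Lip}(G_m;x)\le1-\sigma+\frac1r\cdot\frac{\sigma r}2=1-\frac\sigma2\qquad(r\le d(x)<4r).\tag{2.9}$$
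Hence $G_m$ is nonexpansive.

**Step 2: the mapping $S$.** The space $E$ is reflexive and separable. After passing to a subsequence, we may assume that
$$b_m\rightharpoonup z,\qquad\|x-b_m\|\to\tau(x)\quad\forall x\in E.$$
Put $l=\tau(a)$. Then $l>\|z-a\|$, since otherwise uniform convexity would give $b_m\to z$ in norm. For each $x$,
$$R_mx\rightharpoonup R_\infty x:=a+\frac{\|x-a\|-\tau(x)+l}{2}\cdot\frac{z-a}{l}.$$
The mapping $R_\infty$ fixes $a$ and has Lipschitz constant at most $\|z-a\|/l<1$. Set
$$S=U+\chi\,(R_\infty-R).$$
It is the pointwise weak limit of the $G_m$, so it is nonexpansive. It equals $U$ on $E_n$ and $R_\infty$ near $a$. Thus $a$ is an isolated point of the convex set $F(S)$, and $F(S)=\{a\}$.

**Step 3: comparing the sections.** Fix $n'\ge n$ and write $P=P_{n'}$. There is an $r'\in(0,r]$ such that
$$\operatorname{dist}([a,b_m],E_{n'})\ge3r'\qquad\text{for all large }m.\tag{2.10}$$
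Otherwise, along a subsequence, some points $a+\lambda_m(b_m-a)$ would converge in norm to a point of $E_{n'}$, with $\lambda_m\to\lambda\in[0,1]$. If $\lambda=0$, this gives $a\in E_{n'}$. If $\lambda>0$, it makes $b_m$ converge in norm. Both are impossible.

Define $g_m:E_{n'}\to E_{n'}$ by
$$g_m=P(S-G_m)=\chi\,P(R_\infty-R_m).$$
We claim that the supremum norm and the Lipschitz constant of $g_m$ tend to $0$.

By (2.10) and uniform smoothness, the functions $x\mapsto\|x-b_m\|$ on $E_{n'}$ have uniformly bounded and equicontinuous derivatives. They converge pointwise to $\tau$. By the Arzelà–Ascoli theorem they converge, together with their derivatives, uniformly on bounded subsets of $E_{n'}$. Also
$$\frac{P(b_m-a)}{\|b_m-a\|}\to\frac{P(z-a)}l$$
in norm, since $P$ has finite rank. So $P(R_\infty-R_m)$ and its derivative tend to $0$ uniformly on bounded subsets of $E_{n'}$. The function $\chi$ is Lipschitz and has bounded support, and the claim follows.

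**Step 4: making the sections equal.** Put $\psi(x)=\max\{0,1-\|x-Px\|/r'\}$ and
$$U'x=G_mx+\psi(x)\,g_m(Px).$$
By Step 3, the Lipschitz constant of the added term tends to $0$ as $m\to\infty$. This term vanishes outside the closed set
$$W=\{x:\ \|x-Px\|\le r',\ d(Px)\le2r\}.$$
For $x\in W$ we have $d(x)\le3r$ and, by (2.10), $\operatorname{dist}(x,[a,b_m])\ge2r'$. We use (2.9) if $d(x)\ge r$ and Lemma 2.5 if $d(x)<r$. This gives
$$\operatorname{Lip}(G_m;x)\le1-\min\{\sigma/2,\ \delta_E(r'/D)\}\qquad(x\in W).$$
The bound does not depend on $m$. Hence $U'$ is nonexpansive for large $m$. Fix such an $m$ and put $b'=b_m$.

On the neighbourhood $\{d<r\}\setminus W$ of $[a,b']$ we have $U'=R_{a,b'}$. Together with (2.10), this shows that $(U',a,b',n')$ is admissible. For $x\in E_{n'}$,
$$PU'x=PG_mx+g_m(x)=PSx,$$
which is (i). Finally, $\|b'-b\|\le r/2$ and $U'=U$ on $\{d>3r\}$, which gives (ii). ∎

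**Theorem 2.7.** *Let $Z\subset E$ be nonempty, closed and nowhere locally compact. Suppose that a finite-section method converges weakly to the solution of every problem whose solution set is a single point of $Z$. Then there is a nonexpansive mapping $T$ with $F(T)=[a,b]$, where $a,b\in Z$, for which $\{M_k(T)\}$ does not converge weakly.*

*Proof.* Choose distinct $a_0,b_0\in Z_0$ so close that $[a_0,b_0]\cap E_1=\emptyset$. Put
$$U_0=R_{a_0,b_0},\quad n_0=1,\quad\Delta=\|b_0-a_0\|,\quad f=j_0(b_0-a_0),\quad\beta_k=2^{-k-4}\Delta.$$

Suppose that an admissible $(U_k,a_k,b_k,n_k)$ is given. Apply Lemma 2.6 with $\beta=\beta_k$, keeping the endpoint $y_k=a_k$ if $k$ is even and $y_k=b_k$ if $k$ is odd. We get a mapping $S_k$ with $F(S_k)=\{y_k\}$. By hypothesis, there is an index $i_k\ge k$ with
$$|\langle M_{i_k}(S_k)-y_k,f\rangle|\le\Delta/8.\tag{2.11}$$
Choose $n_{k+1}>n_k$ such that $M_{i_k}(S_k)$ is determined by the $n_{k+1}$-th section of $S_k$. The lemma with $n'=n_{k+1}$ supplies the next admissible quadruple $(U_{k+1},a_{k+1},b_{k+1},n_{k+1})$.

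Since $\sum_k\beta_k=\Delta/8$, the sequences $a_k$ and $b_k$ stay within $\Delta/8$ of $a_0$ and $b_0$, respectively, and converge to points $a,b\in Z$. If $x\notin[a,b]$, then Lemma 2.6(ii) shows that $U_kx$ is eventually constant. Such points are dense, so $U_k$ converges pointwise on $E$ to a nonexpansive mapping $T$.

This mapping fixes $a$ and $b$, hence all of $[a,b]$. A fixed point outside $[a,b]$ would belong to $F(U_k)=[a_k,b_k]$ for all large $k$, which is impossible. Thus $F(T)=[a,b]$.

By (1.1), equality of two sections implies equality of all earlier ones. Therefore $U_{k+1}$, $S_k$ and $U_k$ have the same $n_k$-th section. By induction and passage to the limit, $T$ has the same $n_{k+1}$-th section as $U_{k+1}$, and hence as $S_k$. So $M_{i_k}(T)=M_{i_k}(S_k)$. Now (2.11) gives
$$\langle M_{i_k}(T)-a_0,f\rangle\le\Delta/4\quad(k\text{ even}),\qquad\langle M_{i_k}(T)-a_0,f\rangle\ge3\Delta/4\quad(k\text{ odd}).\qquad∎$$

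To apply this result we use the Hurewicz-type theorem of Kechris and Saint Raymond [8, Corollary 21.23]. It states that an analytic subset of a complete separable metric space $X$ either is contained in a $\sigma$-compact subset of $X$, or contains a set that is closed in $X$ and homeomorphic to $\mathbb N^{\mathbb N}$. A set of the latter kind is nowhere locally compact.

**Theorem 2.8.** *For an analytic set $K\subset E$ the following are equivalent.*

*(a) There is a regular $\{\alpha_n\}$ such that $\gamma_n(y)=o(\alpha_n)$ for all $y\in K$.*

*(b) $K$ is contained in a $\sigma$-compact subset of $E$.*

*(c) Some finite-section method converges strongly to a solution of every problem with $C\cap K\ne\emptyset$.*

*(d) Some finite-section method converges weakly to a solution of every problem with $C\cap K\ne\emptyset$.*

*If $K$ is also convex, they are equivalent to each of the following.*

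*(e) For some regular $\{\alpha_n\}$, algorithm (1.2) converges strongly to a solution of every problem with $C\subset K$.*

*(f) Some finite-section method converges weakly to a solution of every problem with $C\subset K$.*

*Proof.* (b)⇒(a). Let $K\subset\bigcup_mH_m$, where the $H_m$ are compact and increasing. Since $P_n\to I$ uniformly on compact sets, we can choose $1=n_0<n_1<\cdots$ with $n_{m+1}-n_m\ge m+1$ and
$$\gamma_n(y)\le m^{-2}\qquad(y\in H_m,\ n\ge n_m,\ m\ge1).$$
Let $1/\alpha_n$ equal $m+1$ at $n=n_m$ and be linear in between. Then $\{\alpha_n\}$ is regular. For $y\in H_m$ and $n_m\le n\le n_{m+1}$ we have $\gamma_n(y)/\alpha_n\le(m+2)/m^2$, which proves (a).

(a)⇒(c). The sets
$$K_m=\{y:\ \|y\|\le m,\ \gamma_n(y)\le m\alpha_n\ \ \forall n\}$$
are compact and convex, and they cover $K$. Put
$$D_{m,n}=\{y\in K_m:\ \|T_i^kP_ky-P_ky\|\le m\alpha_k\ \ \forall k\le n,\ \forall i\}.$$
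These compact sets depend only on the $n$-th sections and decrease with $n$. For $y\in C$ we have $\|T_i^kP_ky-P_ky\|\le\gamma_k(y)$. Conversely, a point of all the $D_{m,n}$, $n\ge1$, lies in $C$, as we see by letting $k\to\infty$. Hence $\bigcap_nD_{m,n}=C\cap K_m$.

Let $m(n)$ be the least $m$ with $D_{m,n}\ne\emptyset$. It exists because $0\in D_{m,n}$ for large $m$. Let $M_n(\mathbf T)$ be a point of least norm in $D_{m(n),n}$, selected by a rule that depends only on this set.

Suppose that $C\cap K\ne\emptyset$. By compactness, $m(n)$ is eventually the least $m$ with $C\cap K_m\ne\emptyset$. Every cluster point of $\{M_n(\mathbf T)\}$ is then a point of least norm in the convex set $C\cap K_m$. This point is unique, so the sequence converges to it.

The implication (c)⇒(d) is clear, and (a)⇒(e) follows from Theorem 2.2. Taking $c_n=1$ and $\theta_n=0$ gives (e)⇒(f).

Finally, suppose that (b) fails. Then $K$ contains a nonempty closed, nowhere locally compact set $Z$. A method as in (d) or (f) satisfies the hypothesis of Theorem 2.7. It therefore fails on a mapping $T$ with $F(T)=[a,b]$ and $a,b\in K$. This contradicts (d). If $K$ is convex, then $F(T)\subset K$, which contradicts (f). ∎

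**Corollary 2.9.** *No finite-section method converges weakly to a solution of every problem whose solutions lie in the unit ball of $E$. If $B$ is a bounded linear operator from a separable Banach space into $E$, then some finite-section method converges weakly to a solution of every problem with $C\subset\operatorname{Range}B$ if and only if $B$ is compact.*

*Proof.* Both sets are convex and analytic. By Baire's theorem, the ball does not lie in a $\sigma$-compact set, and the range of $B$ does so exactly when $B$ is compact. ∎

**Remark 1.** Convexity cannot be dropped in (f). Let $K$ be the unit sphere of a Hilbert space, so that (b) fails. If $C\subset K$, then $C$ is a single point $y$. Let $x_n$ minimize $\max_i\|A_i^n(x)\|$ over the unit ball of $E_n$. Comparison with $P_ny$ shows that these minima tend to $0$. For $z\in\bigcup_mE_m$ and large $n$, monotonicity gives
$$\langle A_i(z),z-x_n\rangle\ge\langle A_i^n(x_n),z-x_n\rangle\to0.$$
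By Minty's argument, $x_n\rightharpoonup y$. Since $\|x_n\|\le\|y\|$, the convergence is strong.

**Remark 2.** The mappings of Theorem 2.7 need not be differentiable. In $l_2$ with the coordinate projections, the following simple construction, in the spirit of [4, 15], shows that no method succeeds even on all affine problems with a unique solution.

Suppose that one does. Start with $A=I-T=I$ and $n_0=0$. At stage $k$, put $m=n_{k-1}+1$ and $\varepsilon=2^{-k}$, and change the $m$-th coordinate of $Ax$ to $\varepsilon^2(x_m-k)$. Some output of the method then has $m$-th coordinate at least $k-1$, and it is determined by a section of order $n\ge m$. Put $n_k=n+1$ and redefine the coordinates $m$ and $n_k$ of $Ax$ as
$$\begin{pmatrix}\varepsilon^2&\varepsilon\\ \varepsilon&3/2\end{pmatrix}\begin{pmatrix}x_m\\ x_{n_k}-k\varepsilon\end{pmatrix}.$$
This does not change the $n$-th section, and the eigenvalues of the matrix lie in $(0,2)$. The limit $T$ is affine and nonexpansive, and its only fixed point is $\sum_kk2^{-k}e_{n_k}$. The outputs of the method for $T$ are unbounded.
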